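\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}

\title{On the Convergence of Policy Gradient Methods\\ for the Linear Quadratic Regulator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for the Linear Quadratic Regulator (LQR) are hard to analyze because a single random step can make the cost infinite. Jin, Schmitt and Wen gave global convergence theorems for the policy gradient method and the actor-critic algorithm on the discounted LQR with Gaussian noise. We give a short, self-contained proof of both. The optimality gap is divided by a shrinking threshold and capped at one, and the expected increments of this ratio are summed. No stopping time, maximal inequality or concentration bound is needed. The proof also removes the assumption that the gradient estimators are bounded.
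\end{abstract}

\section{Introduction}
The LQR is the standard test problem for reinforcement learning with continuous states and actions. Its cost is a non-convex function of the feedback gain, but it satisfies the Polyak--{\L}ojasiewicz (PL) condition. If the cost were also globally smooth and the gradient noise had bounded variance, convergence of stochastic gradient descent would follow from a one-step recursion \cite{KNS}. For the LQR these two properties hold only on sublevel sets. Much of the existing analysis is therefore spent on showing that the iterates stay in such a set.

This paper concerns the main result of Jin, Schmitt and Wen \cite[Theorem 5.3]{JSW} and its actor-critic (AC) version \cite[Theorem 6.3]{JSW}. They state that, with one finite rollout per iteration and a step size $\alpha$ of order $\delta\epsilon$, an $\epsilon$-optimal policy is reached with probability $1-\delta$ after $O(\alpha^{-1}\log\frac1{\delta\epsilon})$ iterations. We prove both without a confinement step.

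\subsection{Related work}
Fazel et al.\ \cite{FGKM} established the PL condition for the LQR. Malik et al.\ \cite{Malik} derived local smoothness constants by matrix perturbation estimates, and confined the iterates of a zero-order method by a stopping time and a martingale argument. The proof in \cite{JSW} imports these results. It adds a computation of the bias and variance of the estimators from \cite{Williams,Sutton}, and assumes that these estimators are bounded. Moghaddam, Olshevsky and Gharesifard \cite{MOG} also build on \cite{Malik}, under a condition on the discount factor similar to our Assumption~\ref{ass}.

Two recent papers are the closest to ours. Li and Xie \cite{LX} multiply the gap by the indicator that all earlier gaps and gradient estimates stayed below prescribed thresholds. They bound this auxiliary process by Azuma's inequality and then identify it with the true gap by induction. Song et al.\ \cite{SWSI} need only second moments. They first bound the probabilities of a long step and of an exit from the sublevel set, and then work on the remaining event. Both papers draw the properties of the cost from earlier work. They use decreasing step sizes and other estimators, and they reach conclusions that we do not pursue: polylogarithmic dependence on $1/\delta$ in \cite{LX}, and almost sure convergence on a likely event in \cite{SWSI}.

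Several of our ingredients are known. The proof of the PL condition is that of \cite{FGKM}, the weighted norm in Lemma~\ref{lem:stage} is the strong stability argument of \cite{Cohen}, and the likelihood ratio identity is that of \cite{Williams}. Analyticity of the cost is used in \cite{Bu}. An enlargement of the smoothness constant like the one in Lemma~\ref{lem:cost} appears in \cite[Lemma 2.1]{LX}, where it serves to bound the gradient. Time-dependent Lyapunov functions are a classical tool for finite-time probability bounds \cite{Kushner}.

\subsection{Contribution}
The simplification comes from three observations.
\begin{enumerate}
\item Once the optimality gap is capped, the descent inequality holds for steps of \emph{every} length, including those that lead to infinite cost. Long steps need not be excluded or treated separately.
\item The ratio of the gap to a shrinking threshold, capped at one, cannot increase when it equals one. When it is smaller, the iterate lies in the sublevel set. One recursion therefore holds on the whole probability space, and it replaces the confinement argument.
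\item The expected stage costs are polynomials in the gain, bounded on a complex ball uniformly in time. Cauchy's estimate then gives both the smoothness of the cost and the truncation bias of the policy gradient.
\end{enumerate}
No result on the LQR or on stochastic approximation is used without proof. The resulting complexities are listed in Table~\ref{tab}. The theorems of \cite{JSW} on TD learning and policy iteration are separate results and are not treated here.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Rollout length $L$ & Iterations $T$\\
\hline
Policy gradient & $\widetilde O\big(\frac1{1-\gamma}\big)$ & $\widetilde O\big(\frac1{\delta\epsilon(1-\gamma)^3}\big)$\\
\hline
Actor-critic & $\widetilde O\big(\frac1{1-\gamma}\big)$ & $\widetilde O\big(\frac1{\delta\epsilon(1-\gamma)}\big)$\\
\hline
\end{tabular}
\caption{Complexities for discount factor $\gamma$ with one rollout per iteration, up to logarithmic factors. The cost of fitting the critic is not included.}
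\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:pre} states the problem and derives the properties of the cost. Section~\ref{sec:pg} proves the main theorem. Section~\ref{sec:ac} treats the AC algorithm and the sample complexity, and Section~\ref{sec:end} concludes.

\section{Preliminary}\label{sec:pre}
We consider states $x_t\in\mathbb R^n$, controls $u_t\in\mathbb R^d$ and stage costs $c_t$ with
\[
x_0=0,\qquad x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad c_t=x_t^\top Sx_t+u_t^\top Ru_t,
\]
where $S,R\succ0$ and $\omega_t\sim N(0,D_\omega)$. The discount factor is $\gamma\in(0,1)$. We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\subsection{Stochastic policies}
A gain $K\in\mathbb R^{d\times n}$ defines the policy $\pi_K$ by $u_t=Kx_t+\eta_t$, where $\eta_t\sim N(0,\sigma^2I_d)$ and $\sigma>0$. All noise vectors are independent. As in \cite{JSW}, the matrix $D=D_\omega+\sigma^2BB^\top$ is positive definite. Put
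\[
A_K=A+BK,\qquad S_K=S+K^\top RK,\qquad h=\frac{\gamma}{1-\gamma}.
\]
The state covariances and the expected stage costs,
\[
X_t(K)=\E[x_tx_t^\top]=\sum_{i=0}^{t-1}A_K^iD(A_K^i)^\top,\qquad
f_t(K)=\E[c_t]=\Tr[S_KX_t(K)]+\sigma^2\Tr[R],
\]
are polynomials in $K$. The objective is $J(K)=\sum_{t\ge0}\gamma^tf_t(K)\in(0,\infty]$. It is lower semicontinuous, and $J\ge\gamma f_1\to\infty$ as $\|K\|_F\to\infty$, so it has a minimizer $K^*$. Let $\Delta(K)=J(K)-J(K^*)$.

If $J(K)<\infty$, then $\Sigma_K=\sum_{t\ge0}\gamma^tX_t(K)$ and $P_K=\sum_{i\ge0}\gamma^i(A_K^i)^\top S_KA_K^i$ converge, because $S,D\succ0$. Rearranging these series gives
\begin{gather}
J(K)-\frac{\sigma^2\Tr[R]}{1-\gamma}=\Tr[S_K\Sigma_K]=h\Tr[DP_K],\label{eq:J}\\
P_K=S_K+\gamma A_K^\top P_KA_K,\qquad \Sigma_K=hD+\gamma A_K\Sigma_KA_K^\top.\label{eq:lyap}
\end{gather}

\subsection{The cost on a sublevel set}
Fix a non-optimal initial gain $K^{(0)}$ that is stable, meaning that the spectral radius $\rho(A_{K^{(0)}})$ is less than one. For a parameter $\nu\ge2$, define
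\[
M=\nu\Delta(K^{(0)}),\qquad \mathcal K=\{K:\Delta(K)\le M\},\qquad
\kappa=\frac{\nu\Tr[DP_{K^{(0)}}]}{\smin(D)\smin(S)}\ge2.
\]
By stability, $\kappa$ stays bounded as $\gamma\to1$. The following standing assumption therefore holds for all $\gamma$ close enough to one.

\begin{assumption}\label{ass}
$(1-\gamma)\kappa\le2/3$.
\end{assumption}

In particular $2\le h\le\frac1{1-\gamma}\le2h$. The letter $C$ denotes constants, at least one and possibly different at each occurrence, that are bounded by polynomials in $\kappa$, $n$, $d$, $\sigma$ and the norms of $B$, $S^{\pm1}$, $R^{\pm1}$, $D^{\pm1}$. They too stay bounded as $\gamma\to1$.

\begin{lemma}\label{lem:stage}
Let $r=[24\kappa^{3/2}(1+\|B\|_2)]^{-1}$. For $K\in\mathcal K$, $\|H\|_F\le r$ and $t\ge0$, the matrices $K$, $A_K$, $P_K$ and $X_t(K+H)$ have norm at most $C$, and
\begin{equation}\label{eq:stage}
\|\nabla f_t(K)\|_F\le C,\qquad
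|f_t(K+H)-f_t(K)-\langle\nabla f_t(K),H\rangle|\le C\|H\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $K\in\mathcal K$ implies $\Tr[DP_K]\le\nu\Tr[DP_{K^{(0)}}]$. Hence
\[
\smin(S)I\preceq S_K\preceq P_K\preceq\kappa\,\smin(S)I,
\]
which bounds $P_K$ and $K$. The operator norm $\|Y\|_P=\|P_K^{1/2}YP_K^{-1/2}\|_2$ is within a factor $\sqrt\kappa$ of $\|Y\|_2$. By \eqref{eq:lyap} we have $\gamma A_K^\top P_KA_K\preceq(1-1/\kappa)P_K$, so Assumption~\ref{ass} gives
\[
\|A_K\|_P^2\le\frac{1-1/\kappa}{1-2/(3\kappa)}\le1-\frac1{3\kappa}\le\Big(1-\frac1{6\kappa}\Big)^2.
\]
Thus $\|A_{K+H}\|_P\le1-\frac1{12\kappa}$ for every \emph{complex} $H$ with $\|H\|_F\le2r$. Summing a geometric series, we get $\|X_t(K+H)\|_2\le12\kappa^2\|D\|_2$ and $|f_t(K+H)|\le C$ for these $H$.

Let $U$ be real with $\|U\|_F=1$. By Cauchy's estimate, the coefficient of $z^j$ in the polynomial $f_t(K+zU)$ has modulus at most $C(2r)^{-j}$. The case $j=1$ is the first bound in \eqref{eq:stage}. Summing over $j\ge2$ with $|z|\le r$ gives the second.
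\end{proof}

The next lemma contains the capped descent inequality and the PL condition. In \eqref{eq:descent} the step $H$ is unrestricted, and $\Delta(K+H)$ may be infinite.

\begin{lemma}\label{lem:cost}
There are $\phi=Ch$ and $\mu=h/C$ such that, for all $K\in\mathcal K$ and all $H\in\mathbb R^{d\times n}$,
\begin{gather}
\nabla J(K)=\sum_{t\ge0}\gamma^t\nabla f_t(K)=2E_K\Sigma_K,\quad\text{where } E_K=RK+\gamma B^\top P_KA_K,\label{eq:grad}\\
\min\{M,\Delta(K+H)\}\le\Delta(K)+\langle\nabla J(K),H\rangle+\phi\|H\|_F^2,\label{eq:descent}\\
\|\nabla J(K)\|_F^2\ge\mu\Delta(K).\label{eq:PL}
\end{gather}
\end{lemma}

\begin{proof}
Sum \eqref{eq:stage} with weights $\gamma^t$. This gives the first equality in \eqref{eq:grad}, the bound $\|\nabla J(K)\|_F\le Ch$, and \eqref{eq:descent} for $\|H\|_F\le r$. By \eqref{eq:J} we also have $M\le Ch$. For $\|H\|_F>r$ it follows that
\[
M+|\langle\nabla J(K),H\rangle|\le Ch(r^{-2}+r^{-1})\|H\|_F^2,
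\]
so \eqref{eq:descent} holds for all $H$ after enlarging the constant in $\phi$.

Now let $K'=K+H$ have finite cost, and put
\[
N=S_{K'}+\gamma A_{K'}^\top P_KA_{K'}-P_K=H^\top E_K+E_K^\top H+H^\top(R+\gamma B^\top P_KB)H.
\]
By \eqref{eq:lyap} and \eqref{eq:J},
\[
\Tr[N\Sigma_{K'}]=\Tr[S_{K'}\Sigma_{K'}]-h\Tr[DP_K]=J(K')-J(K).
\]
As $H\to0$, Lemma~\ref{lem:stage} and dominated convergence give $\Sigma_{K'}\to\Sigma_K$. Hence $\nabla J(K)=2E_K\Sigma_K$. Completing the square shows that $N\succeq-E_K^\top R^{-1}E_K$, so the choice $K'=K^*$ yields
\[
\Delta(K)\le\|\Sigma_{K^*}\|_2\|R^{-1}\|_2\|E_K\|_F^2\le Ch\|E_K\|_F^2.
\]
Since $\Sigma_K\succeq hD$, we have $\|\nabla J(K)\|_F\ge2h\smin(D)\|E_K\|_F$, and \eqref{eq:PL} follows.
\end{proof}

\section{The Policy Gradient method}\label{sec:pg}
At iteration $s$, the method draws a fresh rollout $\{x_t,u_t,c_t\}_{t=0}^L$, $L\ge1$, under the current policy and sets
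\begin{equation}\label{eq:sgd}
K^{(s+1)}=K^{(s)}-\alpha G_s.
\end{equation}
Here $\alpha>0$ and $G_s=\hat G^{(L)}(K^{(s)})$, with
\[
\hat G^{(L)}(K)=\frac1{\sigma^2}\sum_{t=0}^L\eta_tx_t^\top\sum_{k=t}^L\gamma^kc_k,\qquad \eta_t=u_t-Kx_t.
\]
The rollout is finite, so the iteration is defined whether or not $K^{(s)}$ is stable. We first bound the bias and the second moment of the estimator.

\begin{lemma}\label{lem:pg}
For $K\in\mathcal K$,
\[
\|\E\hat G^{(L)}(K)-\nabla J(K)\|_F\le\frac{C\gamma^{L+1}}{1-\gamma},\qquad
\E\|\hat G^{(L)}(K)\|_F^2\le\frac{CL^3}{\sigma^2(1-\gamma^2)}.
\]
\end{lemma}

\begin{proof}
Exchanging the sums gives $\hat G^{(L)}(K)=\sum_{k=0}^L\gamma^kc_kW_k$ with $W_k=\sigma^{-2}\sum_{t\le k}\eta_tx_t^\top$. As functions of the controls and of the noise $\omega$, the states and $c_k$ do not involve $K$. Given $\omega$, the controls $u_0,\dots,u_k$ have density $\prod_{t\le k}\pi_K(u_t|x_t)$, whose logarithmic gradient in $K$ is $W_k$. Differentiating the Gaussian integral of the polynomial $c_k$ under the integral sign, we obtain $\nabla f_k(K)=\E[c_kW_k]$. By \eqref{eq:grad}, the bias is therefore $-\sum_{k>L}\gamma^k\nabla f_k(K)$, and \eqref{eq:stage} gives the first bound.

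The vectors $x_t$, $u_t$ and $\eta_t/\sigma$ are centered Gaussian, with covariances of norm at most $C$ by Lemma~\ref{lem:stage}. H\"older's inequality gives $\E\|c_k\eta_tx_t^\top\|_F^2\le C\sigma^2$. Since $x_0=0$, the sum $W_k$ has $k$ nonzero terms. The Minkowski and Cauchy--Schwarz inequalities now yield
\[
\E\|\hat G^{(L)}(K)\|_F^2\le\frac C{\sigma^2}\Big(\sum_{k=1}^Lk\gamma^k\Big)^2\le\frac{CL^3}{\sigma^2(1-\gamma^2)}.\qedhere
\]
\end{proof}

The next lemma applies to any estimator. Write $\Delta_s=\Delta(K^{(s)})$, and let $\E_s$ denote expectation conditional on everything that precedes the rollout of iteration $s$. From now on $0<\epsilon<M$, since otherwise $K^{(0)}$ is already $\epsilon$-optimal.

\begin{lemma}\label{lem:sgd}
In \eqref{eq:sgd}, suppose that $\|\E_sG_s-\nabla J(K^{(s)})\|_F\le b$ and $\E_s\|G_s\|_F^2\le v$ whenever $K^{(s)}\in\mathcal K$. If $\alpha\mu\le2$ and
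\begin{equation}\label{eq:T}
\log\frac M\epsilon\le\frac{\alpha\mu T}4\le\frac M\epsilon,
\end{equation}
then
\[
\Prob\{\Delta_T\ge\epsilon\}\le\frac1\nu+\frac{4b^2+8\alpha\phi v}{\mu\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $a=\alpha\mu/4$ and $\beta=\alpha b^2/2+\alpha^2\phi v$, and define
\[
m_s=\min\{M,\ \epsilon(1-a)^{s-T}\},\qquad Z_s=\min\{1,\ \Delta_s/m_s\}.
\]
Then $m_T=\epsilon$ and $m_{s+1}\ge(1-a)m_s$. By \eqref{eq:T}, we also have $m_0=M$ and
\begin{equation}\label{eq:sum}
\sum_{s=1}^T\frac1{m_s}\le\frac TM+\frac1{a\epsilon}\le\frac2{a\epsilon}.
\end{equation}
We claim that $\E_sZ_{s+1}\le Z_s+\beta/m_{s+1}$. If $Z_s=1$, this holds because $Z_{s+1}\le1$. If $Z_s<1$, then $K^{(s)}\in\mathcal K$. For $g=\nabla J(K^{(s)})$ we have $2\langle g,\E_sG_s\rangle\ge\|g\|_F^2-b^2$, so \eqref{eq:PL} gives
\begin{equation}\label{eq:drift}
\Delta_s-\alpha\langle g,\E_sG_s\rangle\le(1-2a)\Delta_s+\alpha b^2/2.
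\end{equation}
Using $m_{s+1}\le M$ and then \eqref{eq:descent} with $H=-\alpha G_s$, we get
\[
\E_sZ_{s+1}\le\frac{\E_s\min\{M,\Delta_{s+1}\}}{m_{s+1}}\le\frac{(1-2a)\Delta_s+\beta}{m_{s+1}}\le Z_s+\frac{\beta}{m_{s+1}},
\]
as claimed. Taking expectations and summing over $s$,
\[
\Prob\{\Delta_T\ge\epsilon\}\le\E Z_T\le Z_0+\frac{2\beta}{a\epsilon}=\frac1\nu+\frac{4b^2+8\alpha\phi v}{\mu\epsilon}.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:pg}
Let $K^{(0)}$ be stable, $0<\delta<1$ and $\delta\epsilon\le1$, and let Assumption~\ref{ass} hold with $\nu=10/\delta$. There is a constant $C_0$, of the same kind as $C$, with the following property. If
\[
\frac{\gamma^{L+1}}{1-\gamma}\le\frac{\sqrt{\delta\epsilon}}{C_0},\qquad
\alpha\le\frac{\delta\epsilon(1-\gamma^2)\sigma^2}{C_0L^3},
\]
then after
\begin{equation}\label{eq:Tmin}
T=\Big\lceil\frac4{\alpha\mu}\log\frac{\nu\,[J(K^{(0)})-J(K^*)]}{\epsilon}\Big\rceil
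\end{equation}
iterations the policy gradient method satisfies $J(K^{(T)})-J(K^*)\le\epsilon$ with probability greater than $1-\delta$. The same holds for every $T$ satisfying \eqref{eq:T}.
\end{theorem}

\begin{proof}
Take $C_0\ge1+\sigma^2$. Then $\alpha\mu\le\alpha h\le2\sigma^2/C_0\le2$, and \eqref{eq:Tmin} satisfies \eqref{eq:T} because $1+\log y\le y$. By Lemma~\ref{lem:pg}, we may apply Lemma~\ref{lem:sgd} with $b^2+\alpha v\le C\delta\epsilon/C_0$. Since $1/\mu\le C$ and $\phi/\mu\le C$, it gives
\[
\Prob\{\Delta_T\ge\epsilon\}\le\frac\delta{10}+\frac{C\delta}{C_0}.
\]
This is less than $\delta$ once $C_0\ge2C$.
\end{proof}

\begin{remark}[Comparison of the hypotheses]
Theorem~\ref{thm:pg} contains \cite[Theorem 5.3]{JSW}. To compare the conditions on $\gamma$, let $\bar\rho=(1+\rho(A_{K^{(0)}}))/2$, let $\|A_{K^{(0)}}^k\|_2\le\Gamma_0\bar\rho^k$ for $k\ge0$, and put
\[
c_u=n\Gamma_0^2\|D\|_2\|S_{K^{(0)}}\|_2,\qquad c_l=\smin(D)\smin(S)\le c_u.
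\]
The hypothesis \cite[(2.17)]{JSW} reads $\frac{1-\gamma}{\gamma}<\frac{c_l(1-\bar\rho^2)}{2(\nu c_u-c_l)}$. The series for $P_{K^{(0)}}$ gives $\kappa\le\frac{\nu c_u}{c_l(1-\bar\rho^2)}$. For $\nu=10/\delta$ we obtain $(1-\gamma)\kappa\le\frac{\nu}{2(\nu-1)}\le\frac59$, so Assumption~\ref{ass} holds.

The conditions of \cite{JSW} on $\delta\epsilon$, $L$ and $\alpha$ imply ours up to constants. As here, those constants depend on $n$, $d$, the system and the sublevel set with $\nu=10/\delta$. Since $1/\mu\le C(1-\gamma)$, the number \eqref{eq:Tmin} is within the bound $O\big(\frac1\alpha\log\frac{\Delta_0}{\delta\epsilon}\big)$ stated there.
\end{remark}

\begin{remark}
We did not use the hypothesis that $\hat G^{(L)}(K)$ is bounded \cite[Assumption 5.2]{JSW}. It cannot hold for a Gaussian policy. As a polynomial in $\eta_L$, the estimator has leading term $\sigma^{-2}\gamma^L(\eta_L^\top R\eta_L)\eta_Lx_L^\top$, and $x_L\ne0$ almost surely.
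\end{remark}

\section{The Actor-Critic Algorithm}\label{sec:ac}
The value function of $\pi_K$ is $x^\top P_Kx+J(K)$. A critic $\widetilde V(x)=x^\top\Theta x+\theta_0$ is an \emph{$\epsilon_0$-approximation} of it if $\|\Theta-P_K\|_F\le\epsilon_0$ and $|\theta_0-J(K)|\le\epsilon_0$. We may take $\Theta$ symmetric. The AC algorithm obtains a critic for $K^{(s)}$, then draws a fresh rollout and performs \eqref{eq:sgd} with $G_s=\hat G_{AC}^{(L)}(K^{(s)})$, where
\[
\hat G_{AC}^{(L)}(K)=\frac1{\sigma^2}\sum_{t=0}^L\gamma^t\tilde\delta_t\,\eta_tx_t^\top,\qquad
\tilde\delta_t=c_t+\gamma\widetilde V(x_{t+1})-\widetilde V(x_t).
\]
Only Lemma~\ref{lem:pg} has to be replaced.

\begin{lemma}\label{lem:ac}
Let $K\in\mathcal K$, and let $\widetilde V$ be an $\epsilon_0$-approximation with $\epsilon_0\le1$. Then
\[
\|\E\hat G_{AC}^{(L)}(K)-\nabla J(K)\|_F\le\frac{C(\gamma^{L+1}+\epsilon_0)}{1-\gamma},\qquad
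\E\|\hat G_{AC}^{(L)}(K)\|_F^2\le\frac{CL}{\sigma^2(1-\gamma^2)}.
\]
\end{lemma}

\begin{proof}
Put $\widetilde E=RK+\gamma B^\top\Theta A_K$. Given $x_t$, the TD error $\tilde\delta_t$ is a quadratic polynomial in $(\eta_t,\omega_t)$ with linear part $2\eta_t^\top\widetilde Ex_t+2\gamma\omega_t^\top\Theta A_Kx_t$. Odd Gaussian moments vanish and $\eta_t$ is independent of $\omega_t$, so $\E[\tilde\delta_t\eta_t\,|\,x_t]=2\sigma^2\widetilde Ex_t$. With \eqref{eq:grad}, the bias equals
\[
2(\widetilde E-E_K)\sum_{t\le L}\gamma^tX_t(K)-2E_K\sum_{t>L}\gamma^tX_t(K).
\]
By Lemma~\ref{lem:stage}, $\|\widetilde E-E_K\|_F\le C\epsilon_0$, and $E_K$ and $X_t(K)$ have norm at most $C$. This proves the first bound.

The constant $\theta_0$ enters $\tilde\delta_t$ only through $(1-\gamma)\theta_0$, and $(1-\gamma)J(K)\le\sup_tf_t(K)\le C$. Thus $\tilde\delta_t$ is a quadratic polynomial in $(x_t,u_t,x_{t+1})$ with coefficients bounded by $C$. As in Lemma~\ref{lem:pg}, we get $\E\|\tilde\delta_t\eta_tx_t^\top\|_F^2\le C\sigma^2$ and
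\[
\E\|\hat G_{AC}^{(L)}(K)\|_F^2\le\frac C{\sigma^2}\Big(\sum_{t=1}^L\gamma^t\Big)^2\le\frac{CL}{\sigma^2(1-\gamma^2)}.\qedhere
\]
\end{proof}

The following is \cite[Theorem 6.3]{JSW}, again without the boundedness assumption.

\begin{theorem}\label{thm:ac}
Let $K^{(0)}$, $\delta$, $\epsilon$, $\nu$ and $\gamma$ be as in Theorem~\ref{thm:pg}, and let the critic be an $\epsilon_0$-approximation whenever $K^{(s)}\in\mathcal K$. There is a constant $C_0$, of the same kind as $C$, such that the conclusion of Theorem~\ref{thm:pg} holds for the AC algorithm if
\[
\frac{\gamma^{L+1}}{1-\gamma}\le\frac{\sqrt{\delta\epsilon}}{C_0},\qquad
J(K^{(0)})\,\epsilon_0\le\frac{\sqrt{\delta\epsilon}}{C_0},\qquad
\alpha\le\frac{\delta\epsilon(1-\gamma^2)\sigma^2}{C_0L}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:J}, $J(K^{(0)})\ge h\Tr[DS]$. Hence $\epsilon_0/(1-\gamma)\le C\sqrt{\delta\epsilon}/C_0$, which is at most one for large $C_0$. Lemma~\ref{lem:ac} gives $b^2+\alpha v\le C\delta\epsilon/C_0$, and the proof of Theorem~\ref{thm:pg} applies unchanged.
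\end{proof}

\subsection{Sample complexity}
Both theorems of \cite{JSW} are now proved. As in that paper, the constants and the admissible range of $\gamma$ depend on $\delta$ through $\nu=10/\delta$. To read off the complexity in $\delta$, we remove this dependence by applying a truncated square to $Z_s$.

\begin{proposition}\label{prop}
If $b^2\le\mu\epsilon/4$ in Lemma~\ref{lem:sgd}, then $\Prob\{\Delta_T\ge\epsilon\}\le288\,\alpha\phi v/(\mu\epsilon)$. Consequently, Theorems~\ref{thm:pg} and~\ref{thm:ac} also hold with $\nu=2$, in which case $C_0$, $\mu$ and Assumption~\ref{ass} do not depend on $\delta$.
\end{proposition}

\begin{proof}
We keep the notation of the proof of Lemma~\ref{lem:sgd}. Let $\psi(z)$ equal $0$ for $z\le\frac12$, $(2z-1)^2$ for $\frac12\le z\le1$, and $1$ for $z\ge1$. This function is nondecreasing, $4$-Lipschitz and at most $(2z-1)^2$, and $\psi(Z_0)=0$.

Suppose $Z_s<1$ and put $y=\max\{Z_s,\frac12\}$. Since $\alpha b^2/2\le a\epsilon/2\le aym_s$, the right side of \eqref{eq:drift} is at most $(1-a)ym_s\le ym_{s+1}$. So \eqref{eq:descent} gives
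\[
Z_{s+1}\le y+\xi+\frac{\alpha^2\phi\|G_s\|_F^2}{m_{s+1}},\qquad
\xi=-\frac{\alpha\langle g,G_s-\E_sG_s\rangle}{m_{s+1}}.
\]
Taking $H=-g/(2\phi)$ in \eqref{eq:descent} shows that $\|g\|_F^2\le4\phi\Delta_s\le8\phi m_{s+1}$. Hence $\E_s\xi^2\le8\alpha^2\phi v/m_{s+1}$. As $\E_s\xi=0$,
\[
\E_s\psi(Z_{s+1})\le\E_s(2y-1+2\xi)^2+\frac{4\alpha^2\phi v}{m_{s+1}}\le\psi(Z_s)+\frac{36\alpha^2\phi v}{m_{s+1}}.
\]
The inequality between the outer terms is trivial when $Z_s=1$. Summing it with \eqref{eq:sum} proves the bound. In both theorems $b^2+\alpha v\le C\delta\epsilon/C_0$, so for large $C_0$ the bound applies and is less than $\delta$.
\end{proof}

Now take $\nu=2$, the shortest admissible rollout and the largest admissible step size. Then $L=\widetilde O(\frac1{1-\gamma})$. Since $1/\mu\le C(1-\gamma)$, formula \eqref{eq:Tmin} gives $T=\widetilde O(\frac{L^3}{\sigma^2\delta\epsilon})$ for the policy gradient method and $T=\widetilde O(\frac{L}{\sigma^2\delta\epsilon})$ for the AC algorithm. For fixed $\sigma$, these are the entries of Table~\ref{tab}.

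\section{Conclusion}\label{sec:end}
The convergence of both methods follows from one recursion for a capped and rescaled optimality gap. The recursion needs the capped descent inequality, the PL condition, and bounds on the bias and second moment of the estimator, all on a single sublevel set. Lemma~\ref{lem:sgd} uses nothing else about the LQR, so it applies to any objective and estimator with these properties.

\end{document}
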